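# A SHORT CONVERGENCE PROOF FOR THE THREE-BLOCK BREGMAN PEACEMAN–RACHFORD SPLITTING METHOD WITH LINEAR APPROXIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao and Lan stated that bounded sequences generated by their linearized three-block Bregman Peaceman–Rachford method have finite length and converge to a critical point, provided that a merit function has the Kurdyka–Łojasiewicz property. Three scalar examples show that their parameter condition, as printed, is insufficient. We correct two terms in that condition and give a short, self-contained proof of the resulting theorem. Their assumptions of smoothness and of strong convexity of the kernels are retained. The last constraint matrix need only have full row rank, and the Kurdyka–Łojasiewicz property is required only of the augmented Lagrangian, at one cluster point. The proof absorbs the linearization into the Bregman kernels and works with tail sums of squared steps.

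**Keywords.** Peaceman–Rachford splitting, Nonconvex nonseparable optimization, Bregman distance, Kurdyka–Łojasiewicz property, Finite length.

## 1. Introduction

Consider the problem

$$\min\ f(x)+g(y)+h(z)+l(x,y,z)\quad\text{s.t.}\quad R(x,y,z):=Ax+By+Cz-b=0, \tag{1.1}$$

where $f,g,h$ are proper lower semicontinuous functions on Euclidean spaces and $l$ is continuously differentiable. Put $u=(x,y,z)$ and $w=(u,\Lambda)$. For $\beta>0$, the augmented Lagrangian is

$$\mathcal L_\beta(w)=f(x)+g(y)+h(z)+S(w),\qquad S(w):=l(u)-\langle\Lambda,R(u)\rangle+\tfrac\beta2\|R(u)\|^2 .$$

Nonconvex versions of the alternating direction method of multipliers (ADMM) with Bregman terms were analyzed in [5, 7, 15]. Their Peaceman–Rachford counterparts, which update the multiplier twice, were studied in [10, 18]. Zhao and Lan [17] added a linearization of $l$. With $D_\phi(a,a')=\phi(a)-\phi(a')-\langle\nabla\phi(a'),a-a'\rangle$, their method, 3-GBPRSM, reads

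$$\begin{cases}
x^{k}\in\arg\min_x\big\{f(x)+\langle\nabla_xl(u^{k-1}),x\rangle-\langle\Lambda^{k-1},Ax\rangle+\frac\beta2\|R(x,y^{k-1},z^{k-1})\|^2+D_{\phi_1}(x,x^{k-1})\big\},\\[2pt]
\Lambda^{k-\frac12}=\Lambda^{k-1}-r\beta p^k,\qquad p^k:=R(x^k,y^{k-1},z^{k-1}),\\[2pt]
y^{k}\in\arg\min_y\big\{g(y)+\langle\nabla_yl(x^k,y^{k-1},z^{k-1}),y\rangle-\langle\Lambda^{k-\frac12},By\rangle+\frac\beta2\|R(x^k,y,z^{k-1})\|^2+D_{\phi_2}(y,y^{k-1})\big\},\\[2pt]
z^{k}\in\arg\min_z\big\{h(z)+\langle\nabla_zl(x^k,y^k,z^{k-1}),z\rangle-\langle\Lambda^{k-\frac12},Cz\rangle+\frac\beta2\|R(x^k,y^k,z)\|^2+D_{\phi_3}(z,z^{k-1})\big\},\\[2pt]
\Lambda^{k}=\Lambda^{k-\frac12}-s\beta q^k,\qquad q^k:=R(u^k).
\end{cases}\tag{1.2}$$

Their main result [17, Theorem 3.9] asserts that a bounded sequence $\{w^k\}$ has finite length and converges to a critical point of $\mathcal L_\beta$. Besides smoothness, it assumes lower bounds on the strong convexity moduli of the $\phi_i$ and the Kurdyka–Łojasiewicz property (KLP) of a merit function with one extra variable.

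**With the lower bounds as printed, that statement is false** (Section 4). We prove it after correcting two terms in those bounds, and we strengthen no other hypothesis. When $rs=0$ and $\|C^{-1}\|\le1$, our result contains the printed statement without any correction.

We know of no proof of this theorem other than the argument in [17]. That argument follows the scheme of [3, 4]. It computes the subdifferential of the merit function, studies the cluster set, makes the KL inequality uniform on that set, and sums an inequality between shifted steps. One could quote an abstract theorem such as that of Ochs [12] instead, but the last three steps then reappear in its proof. Our argument needs none of the four. Its features are as follows.

- Each linearized step is treated as an exact Bregman step for $\mathcal L_\beta$, and its size is measured by its own Bregman distance. One computation then handles all three blocks, and the constant $18$ of [17] is preserved.
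- A tail-sum lemma, proved in full below, gives finite length from the KLP of $\mathcal L_\beta$ at one cluster point. Truncating the distance to that point replaces both uniformization and the usual trapping induction.

Several ingredients are borrowed. The change of kernel is the equivalence of forward–backward and proximal point steps in [1, Theorem 4.1]. Bounding the multiplier through the last smooth block is standard [7, 15], and cocoercivity-type bounds were used for nonconvex splitting in [14]. Lemma 2.3 is a discrete KL analogue of the tail-integral argument of Feireisl and Simondon [6, Lemma 7.1]. The square root added there to the desingularizing function reflects the known stability of the KLP under quadratic terms; see [8, Theorem 3.6] and [16, Proposition 2.1]. Assuming the KLP at only one cluster point appears in [3], and recently in [9] for two-block ADMM with a KL exponent for the original objective.

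Section 2 contains two general lemmas and Section 3 the convergence proof. Section 4 gives an application and the counterexamples, and Section 5 concludes.

## 2. Preliminaries

Norms are Euclidean norms or the induced operator norms, and $d(0,\emptyset)=+\infty$. Let $F$ be proper and lower semicontinuous. For $w\in\operatorname{dom}F$, the set $\hat\partial F(w)$ consists of the vectors $\xi$ such that

$$F(w')\ge F(w)+\langle\xi,w'-w\rangle+o(\|w'-w\|).$$

The limiting subdifferential $\partial F(w)$ consists of the limits of $\xi^j\in\hat\partial F(w^j)$ with $w^j\to w$ and $F(w^j)\to F(w)$; see [13, Definition 8.3]. A point $w$ is critical if $0\in\partial F(w)$.

Three facts follow directly from the definition of $\hat\partial$. It contains $0$ at a minimizer. Adding a $C^1$ function translates it by the gradient. For a separable sum, it contains the product of the sets $\hat\partial$ of the summands.

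**Definition 2.1** ([2]). The function $F$ has the KLP at $w^*\in\operatorname{dom}\partial F$ if there are $\rho,\eta>0$ and a continuous concave function $\varphi:[0,\eta)\to[0,\infty)$, with $\varphi(0)=0$ and $\varphi'>0$ on $(0,\eta)$, such that

$$\varphi'\big(F(w)-F(w^*)\big)\,d(0,\partial F(w))\ge1$$

whenever $\|w-w^*\|<\rho$ and $0<F(w)-F(w^*)<\eta$.

**Lemma 2.2** ([11, Section 2.1]). *If $\psi$ is $\sigma$-strongly convex and $\nabla\psi$ is $L$-Lipschitz, then*

$$\tfrac\sigma2\|a-a'\|^2\le D_\psi(a,a')\le\tfrac L2\|a-a'\|^2,\qquad \|\nabla\psi(a)-\nabla\psi(a')\|^2\le2L\,D_\psi(a,a').$$

*Proof.* The first two bounds are strong convexity and the descent lemma. For the third, let $v=\nabla\psi(a)-\nabla\psi(a')$. The descent lemma for $D_\psi(\cdot,a')$ gives $0\le D_\psi(a-v/L,a')\le D_\psi(a,a')-\|v\|^2/(2L)$. □

**Lemma 2.3.** *Let $w^*$ be a cluster point of $\{w^k\}$ at which $F$ has the KLP, and let $F(w^k)\to F(w^*)$. Suppose that there are $d_k\ge0$ and $M>0$ such that, for all large $k$,*

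$$\|w^k-w^{k-1}\|\le Md_k,\qquad d(0,\partial F(w^k))\le Md_k,\qquad \sum_{j\ge k}d_j^2\le M\max\{F(w^k)-F(w^*),\,d_k^2\}.$$

*Then $w^k\to w^*$ and $\sum_k\|w^k-w^{k-1}\|<\infty$.*

*Proof.* Take $\rho,\eta,\varphi$ from Definition 2.1 and set

$$t_k=M^{-1}\sum_{j\ge k}d_j^2,\qquad \chi(t)=M\varphi(t)+2\sqrt t,\qquad c_k=M^2\chi(t_k).$$

We consider only $k$ so large that the hypotheses hold, $t_k<\eta$ and $F(w^k)-F(w^*)<\eta$. Both $t_k$ and $c_k$ decrease to $0$. We claim that

$$\|w^k-w^*\|<\rho\quad\Longrightarrow\quad\|w^k-w^{k-1}\|\le c_k-c_{k+1}. \tag{2.1}$$

This is clear if $t_k=0$. Otherwise, either $t_k\le d_k^2$ or $t_k\le F(w^k)-F(w^*)$. In the second case, the KLP and the monotonicity of $\varphi'$ give $M\varphi'(t_k)d_k\ge1$. Thus $\chi'(t_k)d_k\ge1$ in both cases. Since $\chi$ is concave,

$$Md_k\le M\chi'(t_k)d_k^2=M^2\chi'(t_k)(t_k-t_{k+1})\le c_k-c_{k+1},$$

which proves (2.1).

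Now let $m_k=\min\{\rho,\|w^k-w^*\|\}$. Then

$$m_{k-1}-m_k\le c_k-c_{k+1}.$$

Indeed, this follows from (2.1) if $m_k<\rho$, and the left side is nonpositive if $m_k=\rho$. Summation gives $m_{k-1}\le m_n+c_k$ for $n\ge k$. As $\liminf_n m_n=0$, we obtain $m_{k-1}\le c_k\to0$. Hence $w^k\to w^*$, and the bound in (2.1) holds for all large $k$ and telescopes. □

## 3. Convergence Analysis

Write $(u_1,u_2,u_3)=(x,y,z)$, $(f_1,f_2,f_3)=(f,g,h)$ and $(A_1,A_2,A_3)=(A,B,C)$. Let $\nabla_i$ be the gradient with respect to $u_i$, and let $\Delta a^k=a^k-a^{k-1}$ for any sequence $\{a^k\}$.

**Assumption 3.1.**

(i) The gradients $\nabla h$ and $\nabla l$ exist and are Lipschitz with constants $L_h$ and $L_l$. The matrix $C$ has full row rank, and $\kappa:=1/\lambda_{\min}(CC^\top)$.

(ii) Each $\phi_i$ is $\sigma_i$-strongly convex and has an $L_i$-Lipschitz gradient.

(iii) We have $\tau:=r+s>0$ and

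$$\sigma_i>L_l+\frac{18K_i+2\beta^2\theta_i}{\tau\beta}\qquad(i=1,2,3). \tag{3.1}$$

Here

$$K_i=\kappa L_l^2+\beta^2(1-s)^2\|A_i\|^2\quad(i=1,2),\qquad K_3=\kappa L_h^2+\kappa L_3^2+\beta^2(1-s)^2\|C\|^2,$$

while $\theta_1=0$, and $\theta_2,\theta_3\ge0$ are any numbers such that

$$rs\|By+Cz\|^2\le\theta_2\|y\|^2+\theta_3\|z\|^2\quad\text{for all }y,z. \tag{3.2}$$

(iv) The scheme (1.2) generates a sequence $\{w^k\}$ with at least one cluster point.

**Remark 3.2.** In [17, Assumption 3.2] the sequence is bounded and $C$ is invertible, so that $\kappa=\|C^{-1}\|^2$. The bounds printed there are (3.1) with two differences.

(a) The constant $K_3$ contains $L_3^2$ instead of $\kappa L_3^2$. This comes from a factor $\|(C^\top)^{-1}\|$ missing in [17, (3.10)].

(b) The choice $\theta_2=\theta_3=rs$ is made regardless of its sign and of (3.2). This comes from the omission of $B$, $C$ and a cross term in [17, (3.12)–(3.13)].

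One may always take $\theta_i=2\max\{rs,0\}\|A_i\|^2$ for $i=2,3$. If $rs=0$ and $\kappa\le1$, the printed assumption implies Assumption 3.1.

We first rewrite the method. The points reached by the three minimizations are

$$w^{k,1}=(x^k,y^{k-1},z^{k-1},\Lambda^{k-1}),\quad w^{k,2}=(x^k,y^k,z^{k-1},\Lambda^{k-\frac12}),\quad w^{k,3}=(u^k,\Lambda^{k-\frac12}).$$

Let $w^{k,i}[t]$ denote $w^{k,i}$ with its $i$th block replaced by $t$. Regarding $l$ as a function of $w$, define

$$\psi_i^k(t)=\phi_i(t)-l(w^{k,i}[t]).$$

Expanding the Bregman distance shows that the $i$th subproblem in (1.2) is, up to an additive constant,

$$u_i^k\in\arg\min_t\big\{\mathcal L_\beta(w^{k,i}[t])+D_{\psi_i^k}(t,u_i^{k-1})\big\}. \tag{3.3}$$

With $E_i^k:=\nabla\psi_i^k(u_i^k)-\nabla\psi_i^k(u_i^{k-1})$, its optimality condition is

$$-E_i^k-\nabla_iS(w^{k,i})\in\hat\partial f_i(u_i^k). \tag{3.4}$$

The kernel $\psi_i^k$ is strongly convex with modulus $\sigma_i-L_l>0$, and its gradient is $(L_i+L_l)$-Lipschitz. Define $e_{i,k},e_k,d_k\ge0$ by

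$$\frac{\sigma_i-L_l}{2}\,e_{i,k}^2=D_{\psi_i^k}(u_i^k,u_i^{k-1}),\qquad e_k^2=\sum_{i=1}^3e_{i,k}^2,\qquad d_k^2=e_k^2+e_{k-1}^2 .$$

Since $\sigma_i\le L_i$, we have $(L_i+L_l)(\sigma_i-L_l)\le L_i^2$. Lemma 2.2 therefore gives

$$\|\Delta u_i^k\|\le e_{i,k},\qquad\|E_i^k\|\le L_ie_{i,k}. \tag{3.5}$$

Note also that $\mathcal L_\beta(w^k)$ is finite for $k\ge1$, because each $f_i$ is proper.

**Lemma 3.3.** *Under Assumption 3.1, there are $\gamma,\delta>0$ such that $V_k:=\mathcal L_\beta(w^k)+\gamma e_{3,k}^2$ satisfies*

$$V_k+\delta e_k^2\le V_{k-1}\qquad(k\ge2). \tag{3.6}$$

*Proof.* Put $\mu^k=\Lambda^{k-\frac12}-\beta q^k=\Lambda^k-(1-s)\beta q^k$. For $i=3$, condition (3.4) reads

$$C^\top\mu^k=\nabla h(z^k)+\nabla\phi_3(z^k)-\nabla\psi_3^k(z^{k-1}).$$

Subtracting the same identity at $k-1$, we get

$$C^\top\Delta\mu^k=\Delta\big[(\nabla h+\nabla\phi_3)(z^k)\big]+\big[\nabla_zl(x^k,y^k,z^{k-1})-\nabla_zl(u^{k-1})\big]-E_3^{k-1}.$$

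Moreover, $\|\Delta\mu^k\|\le\sqrt\kappa\,\|C^\top\Delta\mu^k\|$ and $\Delta q^k=\sum_iA_i\Delta u_i^k$. Hence (3.5) yields

$$\|\Delta\Lambda^k\|\le\sqrt\kappa\Big(L_l\sqrt{e_{1,k}^2+e_{2,k}^2}+L_he_{3,k}+L_3e_{3,k}+L_3e_{3,k-1}\Big)+\beta|1-s|\sum_{i=1}^3\|A_i\|e_{i,k}.$$

Split each of the two terms containing $L_3$ into halves. The right side then has nine summands, and the Cauchy–Schwarz inequality gives

$$\|\Delta\Lambda^k\|^2\le9\sum_iK_ie_{i,k}^2+\tfrac92\kappa L_3^2\big(e_{3,k-1}^2-e_{3,k}^2\big). \tag{3.7}$$

Comparison with $t=u_i^{k-1}$ in (3.3) shows that the $i$th minimization lowers $\mathcal L_\beta$ by at least $\frac12(\sigma_i-L_l)e_{i,k}^2$. The two multiplier updates change $\mathcal L_\beta$ by $r\beta\|p^k\|^2$ and $s\beta\|q^k\|^2$. We have

$$rp^k+sq^k=-\Delta\Lambda^k/\beta,\qquad q^k-p^k=B\Delta y^k+C\Delta z^k. \tag{3.8}$$

Using the identity $\tau(r\|p\|^2+s\|q\|^2)=\|rp+sq\|^2+rs\|q-p\|^2$ together with (3.2) and (3.5), we obtain

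$$\mathcal L_\beta(w^k)-\mathcal L_\beta(w^{k-1})\le-\sum_i\frac{\sigma_i-L_l}2e_{i,k}^2+\frac{\|\Delta\Lambda^k\|^2+\beta^2\sum_i\theta_ie_{i,k}^2}{\tau\beta}.$$

Inserting (3.7) proves (3.6) with

$$\gamma=\frac{9\kappa L_3^2}{2\tau\beta},\qquad\delta=\min_i\Big\{\frac{\sigma_i-L_l}2-\frac{9K_i+\beta^2\theta_i}{\tau\beta}\Big\}.$$

Condition (3.1) says exactly that $\delta>0$. □

**Lemma 3.4.** *Under Assumption 3.1, there are $\xi^k\in\hat\partial\mathcal L_\beta(w^k)$ such that $\|\Delta w^k\|$, $\|w^k-w^{k,i}\|$ and $\|\xi^k\|$ are $O(d_k)$, uniformly for $k\ge2$.*

*Proof.* By (3.5) and (3.7), $\Delta w^k=O(d_k)$. Since $r+s\ne0$, the system (3.8) can be solved for $p^k$ and $q^k$, so both are $O(d_k)$. Consequently $w^k-w^{k,i}=O(d_k)$. By (3.4),

$$\xi^k:=\Big(\big(\nabla_iS(w^k)-\nabla_iS(w^{k,i})-E_i^k\big)_{i=1,2,3},\ -q^k\Big)\in\hat\partial\mathcal L_\beta(w^k).$$

The function $S-l$ is quadratic, so $\nabla S$ is globally Lipschitz. Together with (3.5), this gives $\xi^k=O(d_k)$. □

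**Theorem 3.5** (Subsequential convergence). *Under Assumption 3.1, $\sum_k\|\Delta w^k\|^2<\infty$. Every cluster point $w^*$ is critical for $\mathcal L_\beta$, and both $\mathcal L_\beta(w^k)$ and $V_k$ converge to $\mathcal L_\beta(w^*)$.*

*Proof.* Let $w^{k_j}\to w^*$. By (3.6) and lower semicontinuity, $V_k$ decreases to a limit $V_\infty\ge\mathcal L_\beta(w^*)>-\infty$. Summing (3.6) gives

$$\delta\sum_{j>k}e_j^2\le V_k-V_\infty. \tag{3.9}$$

Hence $\sum d_k^2<\infty$, $\sum\|\Delta w^k\|^2<\infty$ and $\mathcal L_\beta(w^k)\to V_\infty$.

Comparison with $t=u_i^*$ in (3.3), together with Lemma 2.2, gives

$$f_i(u_i^k)\le f_i(u_i^*)+S(w^{k,i}[u_i^*])-S(w^{k,i})+\tfrac12(L_i+L_l)\|u_i^*-u_i^{k-1}\|^2 .$$

Along $k=k_j$, Lemma 3.4 shows that both arguments of $S$ tend to $w^*$ and that $u_i^{k-1}\to u_i^*$. Thus $\limsup_jf_i(u_i^{k_j})\le f_i(u_i^*)$ for each $i$, and so $V_\infty=\mathcal L_\beta(w^*)$. Finally, $\xi^{k_j}\to0$ gives $0\in\partial\mathcal L_\beta(w^*)$. □

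**Theorem 3.6** (Strong convergence). *Let Assumption 3.1 hold, and let $w^*=(x^*,y^*,z^*,\Lambda^*)$ be a cluster point of $\{w^k\}$. Suppose that one of the following holds:*

(a) *$\mathcal L_\beta$ has the KLP at $w^*$;*

(b) *for some $c\ge0$ and $\nu\in\{1,2\}$, the function $\hat{\mathcal L}_\beta(w,\hat z)=\mathcal L_\beta(w)+c\|z-\hat z\|^\nu$ has the KLP at $(w^*,z^*)$.*

*Then $\sum_k\|w^{k+1}-w^k\|<\infty$, and $\{w^k\}$ converges to the critical point $w^*$ of $\mathcal L_\beta$.*

Case (b) covers the hypothesis of [17], where the merit function is defined without a square in (3.4) and differentiated as a quadratic in (3.15).

*Proof.* Assume (a). By (3.9) and Theorem 3.5,

$$\sum_{j\ge k}d_j^2\le2d_k^2+2\sum_{j>k}e_j^2\le2d_k^2+\frac2\delta\big(\mathcal L_\beta(w^k)-\mathcal L_\beta(w^*)+\gamma d_k^2\big).$$

This is the tail bound of Lemma 2.3 for $F=\mathcal L_\beta$ and any $M\ge2+2(1+\gamma)/\delta$. Lemma 3.4 and Theorem 3.5 supply the remaining hypotheses, and the conclusion follows.

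It remains to see that (b) implies (a). We have $\hat{\mathcal L}_\beta(w,\hat z)\ge\mathcal L_\beta(w)$, with equality when $\hat z=z$. Hence $\hat\partial\mathcal L_\beta(w)\times\{0\}\subseteq\hat\partial\hat{\mathcal L}_\beta(w,z)$. Passing to limits gives the same inclusion for $\partial$, so

$$d(0,\partial\mathcal L_\beta(w))\ge d(0,\partial\hat{\mathcal L}_\beta(w,z)).$$

The KL inequality for $\hat{\mathcal L}_\beta$, restricted to $\hat z=z$, therefore implies the one for $\mathcal L_\beta$. □

## 4. An Application and Counterexamples

Proper lower semicontinuous semialgebraic functions have the KLP at every point where their subdifferential is nonempty; see [2, Section 4]. This applies to the augmented Lagrangian of the sparse reconstruction model of [5, 17],

$$\min\ \alpha\sum_j|x_j|^{1/2}+\tfrac12\|y\|^2+\tfrac12\|D_1x+D_2y+z\|^2\quad\text{s.t.}\quad Ax+By+z=b,$$

where $\alpha>0$. By Theorem 3.6, every bounded sequence generated by (1.2) for this model converges with finite length if Assumption 3.1(ii)–(iii) holds. For instance, when $(r,s)=(0,1)$, any fixed kernels as in (ii) with $\sigma_i>L_l$ are admissible for all large $\beta$.

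We now show that neither correction in Remark 3.2 can be omitted. In the following examples all variables are scalar, $b=0$, $\beta=s=1$ and $\phi_i(t)=\sigma_it^2/2$. The conditions printed in [17] then become $1+r>0$ and

$$\sigma_1>L_l+\frac{18\kappa L_l^2}{1+r},\qquad\sigma_2>L_l+\frac{18\kappa L_l^2+2r}{1+r},\qquad\sigma_3>L_l+\frac{18(\kappa L_h^2+\sigma_3^2)+2r}{1+r}. \tag{4.1}$$

In each example $\mathcal L_\beta$ and $\hat{\mathcal L}_\beta$ are semialgebraic, $\mathcal L_\beta(w^0)$ is finite, and every subproblem has a unique solution. The sequence is bounded but does not converge. Since (4.1) is strict, zero Lipschitz constants may be replaced by small positive ones.

**Example 4.1** (The factor $\kappa$, with $rs=0$). Let $r=0$, $A=B=0$, $f=g=l=0$ and $\sigma_1=\sigma_2=1$. With $\varepsilon=1/100$, take $C=\sigma_3=\varepsilon$ and $h(z)=-\varepsilon^2z^2/2$. The right sides of (4.1) are $0$, $0$ and $36\varepsilon^2<\varepsilon$, so (4.1) holds. The variables $x,y$ stay fixed, and

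$$z^k=z^{k-1}+\Lambda^{k-1},\qquad\Lambda^k=\Lambda^{k-1}-\varepsilon z^k .$$

If $2\cos\omega=2-\varepsilon$, this recursion has the solution $z^k=\cos k\omega$, $\Lambda^k=z^{k+1}-z^k$, which is bounded and does not converge.

**Example 4.2** ($rs<0$ and $C=1$). Let $r=-1/2$, $A=B=0$, $C=1$, $f=g=h=0$ and $l=y^2/20$. Take $\sigma_1=1$ and $\sigma_2=\sigma_3=1/20$. The right sides of (4.1) are $0.46$, $-1.54$ and $-1.81$, so (4.1) holds. Starting from $w^0=(0,1,0,0)$, the method gives $w^k=(0,(-1)^k,0,0)$.

**Example 4.3** ($rs>0$ and $A=B=C=1$). Let $r=259$, $A=B=C=1$ and $h=l=0$. Let $f$ and $g$ be the indicator functions of $\{\pm69\}$ and $\{\pm60\}$, respectively, and take $(\sigma_1,\sigma_2,\sigma_3)=(1/10,2,3)$. The right sides of (4.1) are $0$, $518/260$ and $680/260$, so (4.1) holds.

Start from $w^0=(69,60,10,60)$. Up to additive constants, the first iteration is as follows.

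- On $\{\pm69\}$, the $x$-objective is $(-60+70-6.9)x=3.1x$. Hence $x^1=-69$, $p^1=1$ and $\Lambda^{1/2}=-199$.
- On $\{\pm60\}$, the $y$-objective is $(199-59-120)y=20y$. Hence $y^1=-60$.
- The $z$-objective is $2z^2+40z$. Hence $z^1=-10$, $q^1=-139$ and $\Lambda^1=-60$.

Thus $w^1=-w^0$, and by symmetry $w^k=(-1)^kw^0$. The two cluster points are not even feasible.

## 5. Concluding Remarks

Under Assumption 3.1, the convergence of 3-GBPRSM follows from one descent estimate, one subgradient estimate and the tail-sum lemma, with the KLP needed at a single cluster point. The examples show that the parameter condition of [17] has to be changed. They do not show that (3.1) is optimal, and two questions remain.

(a) How far can the constants in (3.1) be reduced when $rs\ne0$?

(b) Can the argument be adapted to kernels whose gradients are not Lipschitz, for which the second bound in (3.5) is unavailable?
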